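# Quadratic Integral Penalty Methods without Ringing: The Sharp Range of the Penalty Parameter

Claude

*Autonomous unpublished manuscript*

## Abstract

Quadrature penalty methods transcribe an optimal control problem with piecewise polynomials of degree $p$ on a mesh of size $h$, and penalize the squared constraint residual with weight $1/(2\omega)$. In computations they suppress the ringing that collocation shows on singular arcs and under high-index constraints. For these problems the existing theory bounds only the optimality gap and the residual, and neither detects ringing.

We prove that the controls themselves converge. On nondegenerate arcs of nonlinear control-affine problems, with singular controls of order at most $\kappa$ and algebraic constraints of index at most $k+1$, where $k\ge\max\{\kappa,1\}$, they converge whenever
$$h^{2p-2\kappa}\ll\omega\ll h^{2k-2}.$$
The nondegeneracy assumption is local. We need no second-order sufficient condition and no knowledge of the junctions, and chattering is allowed. For singular arcs both ends of the range are sharp: outside it there are problems on which all global minimizers ring, although gap, residual and states converge.

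## 1 Introduction

### 1.1 Problem Statement

We consider
$$
\begin{aligned}
\min_{y,u}\quad&J(y,u)=M\big(y(0),y(T)\big)+\int_0^TL(y,u,t)\,dt\\
\text{subject to}\quad&b\big(y(0),y(T)\big)=0,\qquad \dot y=f_1(y,u,t),\qquad 0=f_2(y,u,t),\\
&y_L\le y\le y_R,\qquad u_L\le u\le u_R .
\end{aligned}\tag{1}
$$
All functions are $C^\infty$ and the bounds are finite constants. The vector $u$ holds the controls and the algebraic variables. The functions $f_1,f_2$ are affine in $u$, and $L$ is a convex polynomial of degree at most two in $u$.

We study the quadrature penalty method (QPM) of Neuenhofen [1]. The mesh intervals, called *cells*, have lengths in $[\vartheta h,h]$ for a fixed $\vartheta>0$. States are continuous piecewise polynomials of degree $\le p$. Controls are discontinuous piecewise polynomials of degree $\le p-1$. On each cell the bounds are imposed at $m+1$ Chebyshev–Gauss–Lobatto (CGL) points, for a fixed $m\ge p$. Let $Q$ be the Gauss–Legendre rule with $q\ge p$ points per cell, and let $r:=\dot y-f_1(y,u,t)$. QPM minimizes
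$$
J_h=M+Q[L]+\frac1{2\omega}\Big(Q\big[|r|^2+|f_2|^2\big]+|b|^2\Big).\tag{2}
$$

### 1.2 Motivation

The main argument for QPM in [1] is its reliability on singular arcs and under high-index constraints. The evidence is that the computed controls do not *ring*, that is, do not keep oscillating as the mesh is refined. The convergence theorem of [1] cannot explain this. On a singular arc of order $k$, a control oscillation of amplitude one and wavelength $h$ costs only about $h^{2k}$, so the gap converges whether or not it is present.

Heuristically, the penalty can pay for such an oscillation in two ways. The oscillation may lower the approximation error in the penalty term, which has size $h^{2p}/\omega$. Also, the residual acts as an extra control, which can gain about $\omega h^2$ from a state oscillation of size $h$. We show that these two effects determine exactly when ringing is excluded.

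### 1.3 Literature Review

**Penalty methods.** Integral penalties in optimal control go back to Balakrishnan [3] and his contemporaries. Hager [4] obtained error estimates under coercivity, which fails on singular arcs. Neuenhofen and Kerrigan [1, 2] dropped coercivity and proved convergence of gap and residual. Nie and Kerrigan [5, 6] give further numerical evidence that integrated residuals suppress ringing.

**Singular arcs.** Felgenhauer [7] proved first-order convergence of the control for a discretization of semilinear bang-singular-bang problems, under second-order conditions. Shooting [8] and the recent collocation method of Crow and Rao [9] require the sequence of arcs as input.

**High-index constraints.** Martens and Gerdts [10] analyze an implicit Euler discretization of index-two control problems under coercivity. Hanke, März and Tischendorf [11] treat linear equations of any index by least-squares collocation, without an objective. The order $p-k$ below agrees with theirs.

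We know of no earlier theorem on strong convergence of controls for an unregularized direct transcription that covers nonlinear problems of arbitrary singular order or index.

### 1.4 Contributions

We prove such a theorem, show that its range for $\omega$ is sharp, and deduce that singular arcs of order $k$ need the degree $p\ge2k$.

The proof uses the transformation of Kelley and Goh [12, 13]. It also borrows the excess-decay iteration of De Giorgi and Campanato [14], stopped at a smallest scale as in [15]. The resulting estimate resembles the interior estimates of Nitsche and Schatz [16]. The new ingredients are a calibration of the penalized functional that is uniform in $\omega$, and a way to splice exact extremals into a discrete minimizer without violating the bounds.

### 1.5 Notation and Outline

We consider a sequence of meshes with $h\to0$ and $\omega=\omega(h)\to0$. We write $A\ll B$ for $A/B\to0$. The rule $Q$ restricted to a union $W$ of cells is $Q_W$. Constants $c,C>0$ never depend on $h$ or $\omega$.

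Section 2 gives the assumptions and Section 3 the main results. Section 4 states the intermediate results, and Section 5 contains the proofs.

## 2 Assumptions

### (A.1) Isolated Minimizer

For some $R\in(0,\infty]$, the pair $(y^\star,u^\star)$ is the only minimizer of (1) in the tube $\|y-y^\star\|_{L^\infty}\le R$. We let $(y_h,u_h)$ be any minimizer of the transcribed problem in the same tube.

### (A.2) Vanishing Gap

$\limsup J_h(y_h,u_h)\le J(y^\star,u^\star)$.

### (A.3) Nondegenerate Arc

Let $0\le\kappa\le k$ and $k\ge1$ be integers. An open interval $\mathcal A\subset(0,T)$ is a *nondegenerate arc of type $(\kappa,k)$* if $(y^\star,u^\star)$ is smooth on $\mathcal A$, no bound is active there, and the following holds near each point $(y^\star(t_0),t_0)$ with $t_0\in\mathcal A$.

**(a) Normal form.** There are smooth variables $x=\Phi(y,t)$ and $v=\alpha(y,t)+\beta(y,t)u$, with $\Phi_y$ and $\beta$ invertible. Here $x=(z,\xi)$, and $\xi$ consists of one *chain* $(\xi_{i,0},\dots,\xi_{i,k_i-1})$ of length $k_i\ge0$ for each component $v_i$. Put $\xi_{i,k_i}:=v_i$ and $w_i:=\xi_{i,0}$.

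Each chain is either *free* ($i\in\mathcal F$, $k_i\le\kappa$) or *constrained* ($i\in\mathcal C$, $k_i\le k$). Let $\zeta$ collect $w_{\mathcal C}$ and the entries of $\xi$ in constrained chains. For every $u$, along $\dot y=f_1$,
$$
\begin{gathered}
\dot\xi_{i,j}=\xi_{i,j+1}\quad(j<k_i),\qquad \dot z=g(z,w_{\mathcal F},\zeta,t),\\
f_2=w_{\mathcal C},\qquad L=g_0(z,w_{\mathcal F},\zeta,t)+\tfrac{d}{dt}\Psi(y,t),
\end{gathered}\tag{3}
$$
with smooth $g,g_0,\Psi$.

**(b) Legendre condition.** Let $H^0=g_0+\pi_z\cdot g$. Along the solution there is a costate $\pi_z^\star$ such that $\dot\pi_z^\star=-H^0_z$, $H^0_{w_{\mathcal F}}=0$, and $H^0_{w_{\mathcal F}w_{\mathcal F}}$ is positive definite.

**(c) Controllability.** Along the solution, the linear system with matrices $(g_z,g_{w_{\mathcal F}})$ is controllable on every subinterval.

Conditions on absent variables are void.

### Discussion

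(A.2) is what the analysis in [1] delivers. For $\omega\gg h^{2p}$ it is also immediate in two cases. If the solution is smooth and all bounds are inactive, interpolate it. If $f_2$ is absent, $b$ only prescribes $y(0)$, and the state bounds are inactive, take the cell means of $u^\star$ and interpolate their exact trajectory. The second case needs no regularity of $u^\star$.

The variables in (A.3) appear only in the proof, and the method does not know them. A free chain of length zero is a regular control. A free chain of length $k_i\ge1$ is a singular control of intrinsic order $k_i$, and (b) is the strengthened generalized Legendre–Clebsch condition. A constrained chain of length $k_i$ is an algebraic constraint of index $k_i+1$.

Suppose there is one control, $f_2$ is absent, $L$ is affine in $u$, and $\partial_uf_1\ne0$. Then (a) always holds with $k_1=1$: straighten the field $\partial_uf_1$ and solve $\Psi_y\partial_uf_1=\partial_uL$. Repeating this step when the reduced problem is again affine gives the higher orders.

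The table lists examples, with the parameters that Theorem 3.1 allows for $p=4$.

| Problem | Variables | Type | $q$ | Range |
|---|---|---|---|---|
| Van der Pol and Aly–Chan, as in [1] | $z=y_1$, $w=y_2$ | $(1,1)$ | 8 | $h^6\ll\omega\ll1$ |
| Index-3 pendulum, as in [1] | $z$ = angle and angular momentum | $(0,2)$ | 16 | $h^8\ll\omega\ll h^2$ |
| Fuller: $L=y_1^2$, $\ddot y_1=u$ | no $z$, $w=y_1$ | $(2,2)$ | 12 | $h^4\ll\omega\ll h^2$ |

## 3 Main Results

**Theorem 3.1 (Convergence of the controls).** Assume (A.1) and (A.2), and let $\mathcal A$ be a nondegenerate arc of type $(\kappa,k)$. Let $p>k$ and $q\ge p^2$. If $f_2$ is absent, $q\ge(\kappa+1)p$ suffices. Suppose
$$h^{2p-2\kappa}\ll\omega\ll h^{2k-2}.\tag{4}$$
Put $s=\min\{p,\lfloor q/p\rfloor\}$ and
$$\Delta=\frac{h^{p-\kappa}}{\sqrt\omega}+h^{s-\kappa}+h^{p-k}.$$
Then, for every compact interval $\mathcal A'\subset\mathcal A$ and all small $h$,
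$$\|u_h-u^\star\|_{L^2(\mathcal A')}\le C\big(\|y_h-y^\star\|_{L^\infty(\mathcal A)}+\omega+\Delta\big),\tag{5}$$
and the right-hand side tends to zero. The same estimate holds in $L^\infty(\mathcal A')$ with $\Delta/\sqrt h$ in place of $\Delta$.

*Proof:* in Section 5.7.

Thus the rest of the horizon affects the control on $\mathcal A'$ only through the state error, with no loss of derivatives.

**Corollary 3.2 (Whole horizon).** Keep the hypotheses on the minimizers and the parameters. Suppose that for almost every $t$, either $u^\star(t)$ is a vertex of the control box or $t$ lies on a nondegenerate arc of type $(\kappa,k)$. Then $u_h\to u^\star$ in $L^2(0,T)$.

*Proof:* in Section 5.7.

This covers Fuller's problem, with its infinitely many switches, on meshes unrelated to them.

**Theorem 3.3 (Sharpness).** Take uniform meshes on $[0,1]$, $q\ge2p$, and any $\gamma>0$. In each case below there is a problem with polynomial data and a unique minimizer, satisfying (A.1)–(A.3) with $R=\infty$ and $\mathcal A=(0,1)$, such that every global minimizer of (2) obeys
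$$\|u_h-u^\star\|_{L^2(0,1)}\ge c>0$$
for all small $h,\omega$ in the stated range.

1. $p\ge k\ge2$ and $\omega\ge\gamma h^{2k-2}$. The problem is linear-quadratic. It can be chosen with a singular arc of order $k$ and no $f_2$, or with a constraint of index $k+1$ and type $(0,k)$.
2. $p\ge\kappa\ge1$ and $\omega\le\gamma h^{2p-2\kappa}$. The problem has type $(\kappa,\kappa)$ and no $f_2$.

*Proof:* in Section 5.8.

The controls are bounded, so convergence then also fails on a compact subinterval. Hence, for all $1\le\kappa\le k$, condition (4) describes exactly the choices $\omega\to0$ that guarantee convergence in Theorem 3.1. Case 1 also shows that fixing a small $\omega$ and refining the mesh can cause ringing.

**Corollary 3.4 (Degree barrier).** If $p\ge2k$, then $\omega=h^{p-1}$ satisfies (4) for every $\kappa\le k$. If $k\le p<2k$ and $q\ge2p$, there is one problem of type $(k,k)$ on which the controls fail to converge for every choice $\omega\to0$.

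*Proof:* The first claim is $2k-2<p-1<2p-2k$. For the second, take the direct sum of the problems of Theorem 3.3 with $\kappa=k$ and $\gamma=1$, using only case 2 if $k=1$. The functional (2) splits. Since $h^{2p-2k}\ge h^{2k-2}$, every small $\omega$ falls into one of the cases. ∎

## 4 Convergence Analysis

The hypotheses of Theorem 3.1 are in force here and in Sections 5.1–5.7.

### 4.1 Convergence of the States

**Proposition 4.1.** Under (A.1) and (A.2) alone:

1. $y_h\to y^\star$ uniformly, $u_h\rightharpoonup u^\star$ in $L^2$, and $Q[|r|^2+|f_2|^2]/\omega\to0$ at $(y_h,u_h)$.
2. Each component of $u_h$ converges in $L^2$ on the set where that component of $u^\star$ is at a bound.
3. $\dot y_h$ is uniformly bounded on compact subintervals of $(0,T)$ on which no state bound is active.

*Proof:* in Section 5.1.

### 4.2 Two Elementary Estimates

**Lemma 4.2.** Let $(y,u)$ be a discrete pair with $y,\dot y,u$ uniformly bounded on a cell $I$. For smooth $G(y,t)$, the function $G_h(t)=G(y(t),t)$ satisfies
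$$\sup_I|\dot G_h|\le C\big(h^{-1}\sup_I|G_h|+h^p\big),\tag{6}$$
$$\Big|Q_I[\dot G_h]-\int_I\dot G_h\,dt\Big|\le Ch^{2s+1}.\tag{7}$$
If $G(y,\dot y,u,t)$ is smooth and affine in $(\dot y,u)$, then
$$\sup_I|G_h|\le C\Big(\big(h^{-1}Q_I[G_h^2]\big)^{1/2}+h^s\Big).\tag{8}$$

**Lemma 4.3.** Let $\dot\chi_j=\chi_{j+1}+\sigma_j$ for $0\le j<n$ on an interval $V$ of length $\lambda\le1$. Then, for $j<n$,
$$\lambda^j\sup_V|\chi_j|\le\frac C\lambda\int_V\big(|\chi_0|+|\sigma|+\lambda^n|\chi_n|\big)\,dt.$$

*Proofs:* in Section 5.2.

### 4.3 Reference Trajectories

Errors made outside the arc shift the discrete solution, so it need not follow $y^\star$ to high order. We compare it with a family of extremals of the penalized problem.

Fix $t_0\in\mathcal A$ and write the differential equations in (3) as $\dot x=F(x,v,t)$. A trajectory with residual $r$ satisfies $\dot x=F+\Phi_yr$. Define
$$N(x,\pi,t)=\tfrac12\big|\Phi_y^{\mathsf T}\pi-\nabla_y\Psi\big|^2,\qquad H=g_0+\pi\cdot F+\mu\cdot w_{\mathcal C}-\omega N,$$
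and consider
$$\dot x=H_\pi,\qquad\dot\pi=-H_x,\qquad H_v=0,\qquad w_{\mathcal C}=\omega\mu.\tag{9}$$

**Lemma 4.4.** Let $\theta^\star=(z^\star,\pi_z^\star)(t_0)$. There are a compact neighborhood $\mathcal A_0\subset\mathcal A$ of $t_0$ and functions $(\tilde x,\tilde v,\pi,\mu)$, smooth in $t\in\mathcal A_0$ and in $(\theta,\omega)$ near $(\theta^\star,0)$, with these properties.

1. At $(\theta^\star,0)$ we have $(\tilde x,\tilde v,\pi_z)=(x^\star,v^\star,\pi_z^\star)$. At $\omega=0$ the constrained chains vanish for every $\theta$.
2. Under (4), they satisfy (9) up to $O(h^{2p})$.
3. For $t_a<t_b$ in $\mathcal A_0$, the map $Z(\theta,\omega)=(\tilde z(t_a),\tilde z(t_b))$ has an invertible derivative $Z_\theta(\theta^\star,0)$.

*Proof:* in Section 5.3.

### 4.4 Fundamental Lemma

Given $\theta$, the prefix $\delta$ denotes the difference between a trajectory and the reference. Put
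$$\sigma=\big(\dot x-F(x,v,t)\big)-\big(\dot{\tilde x}-F(\tilde x,\tilde v,t)\big),\qquad\eta=\frac{h^p}{\sqrt\omega}+h^s,\qquad\tau=\omega h^{2-2k}.$$
Both $\eta$ and $\tau$ tend to zero. Let $a_i=1$ for free chains and $a_i=\sqrt\omega$ for constrained chains. The *excess density* and its lower-order companion are
$$e=\sum_i\frac{\delta w_i^2}{a_i^2}+\frac{|\sigma|^2}\omega,\qquad e_0=|\delta z|^2+|\delta\zeta|^2+\omega|\delta\xi|^2+\eta^2.$$
All constants below are uniform in $\theta$ near $\theta^\star$.

**Lemma 4.5 (Fundamental Lemma).** Let $S(y,t)=\pi(t)\cdot\Phi(y,t)-\Psi(y,t)$. There is a function $D_0(t)$, depending only on the reference, such that
$$D:=L+\frac{|r|^2+|f_2|^2}{2\omega}+\frac d{dt}S(y,t)-D_0(t)$$
satisfies
$$ce-Ce_0\le D\le C(e+e_0)$$
whenever $u$ lies in a fixed bounded set and $|\delta x|$, $|\theta-\theta^\star|$, $h$ are small.

*Proof:* in Section 5.4.

For the discrete minimizer, define the piecewise constant function $\bar e=h^{-1}Q_I[e]+\eta^2$ on each cell $I\subset\mathcal A_0$.

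**Lemma 4.6.** At $(y_h,u_h)$, pointwise on these cells,
$$|\delta w_i|+|\sigma|\le Ca_i\sqrt{\bar e},\qquad|\delta\xi_{i,j}|\le Ca_ih^{-j}\sqrt{\bar e}\quad(0\le j\le k_i),\tag{10}$$
$$|\delta\zeta|^2+\omega|\delta\xi|^2\le C\tau\bar e.\tag{11}$$
The bounds (10) for chain $i$ remain true if the terms of other chains are removed from $e$.

*Proof:* in Section 5.5.

### 4.5 Decay of the Excess

Take $d>0$ with $[t_0-3d,t_0+3d]\subset\mathcal A_0$. An interval $W$ is *admissible* if it is a union of cells, contains $[t_0-2d,t_0+2d]$, and lies in $[t_0-3d,t_0+3d]$. At $(y_h,u_h)$ define
$$E(W,\theta)=\sup_W|\delta z|^2+Q_W[e].$$
Let $E^-\le E$ be the same quantity without the terms of free chains of length zero.

**Theorem 4.7.** For small fixed $d$ there are $c_0,C_0>0$ such that the following holds for small $h$. Let $W$ be admissible, $|\theta-\theta^\star|\le c_0$, $\varepsilon\ge\eta$, and $E^-(W,\theta)\le\varepsilon^2$. Let $0<\rho\le c_0$, put
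$$\bar\varepsilon=\varepsilon/\sqrt\rho,\qquad\ell=h+\bar\varepsilon^{1/k},$$
and suppose $\ell\le c_0\rho$. Then there are $\theta'$ with $|\theta'-\theta|\le\bar\varepsilon$ and a union of cells $W'=[t_a,t_b]\subset W$, whose ends are within $\rho$ of those of $W$, such that
$$E(W',\theta')\le C_0\big(\ell\bar\varepsilon^2+\eta^2\big).$$

*Proof:* in Section 5.6.

## 5 Proofs of all Theorems

### 5.1 Proof of Proposition 4.1

**First claim.** The sampled bounds make $y_h,u_h$ uniformly bounded. So $M$ and $Q[L]$ are bounded, and by (A.2) so is the penalty term. Hence $\|\dot y_h\|_{L^2}^2=Q[|\dot y_h|^2]$ is bounded. Every subsequence has a further subsequence with $y_h\rightharpoonup y$ in $H^1$, hence uniformly, and $u_h\rightharpoonup u$ in $L^2$.

Freeze the arguments $(y,t)$ of $L,f_1,f_2$ at the left end of each cell. This changes these functions by $o(1)$ uniformly. It turns $L$, $|r|^2$ and $|f_2|^2$ into polynomials of degree $\le2p-2$, which $Q$ integrates exactly. Thus $r\to0$ and $f_2\to0$ in $L^2$, and $Q[L]-\int L\to0$. Also $b\to0$. Since $f_1,f_2$ are affine in $u$, the limit satisfies the equality constraints. It clearly satisfies the state bounds.

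The interpolatory quadrature rule at the CGL points has positive weights [17]; see [18] for the role of positivity in discretized control bounds. So the cell means of $u_h$ obey the control bounds. They converge weakly to $u$, and therefore $(y,u)$ is feasible.

Convexity of $L$ in $u$ gives $\liminf(M+Q[L])\ge J(y,u)$. By (A.1) and (A.2), the limit is $(y^\star,u^\star)$ and the penalty term tends to zero.

**Second claim.** Consider one component and its lower bound. The function $u_h-u_L$ is nonnegative at the CGL points. By positivity of the weights, its maximum modulus on a cell is at most $C$ times its cell mean. The integral of these means over $\{u^\star=u_L\}$ tends to zero. This gives convergence in $L^1$ on that set, hence in $L^2$. Upper bounds are treated alike.

**Third claim.** Choose a union $V$ of cells, of length bounded below, that contains the given interval and on which the state bounds stay inactive. For a cell $I\subset V$ on which $\dot y_h\not\equiv0$, put $\chi=1_I\,\dot y_h/(h\sup_I|\dot y_h|)$. Let $\phi$ be supported in $V$, with $\dot\phi$ equal there to $\chi$ minus its mean over $V$. This mean and $\phi$ are bounded.

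The direction $\phi$ is an admissible variation of $y_h$, so
$$\omega Q[L_y\phi]+Q\big[r\cdot(\dot\phi-\partial_yf_1\,\phi)+f_2\cdot\partial_yf_2\,\phi\big]=0.$$
Hence $Q_I[r\cdot\chi]=O(1)$. Since $f_1$ is bounded, $Q_I[\dot y_h\cdot\chi]=O(1)$. By equivalence of norms on polynomials, the last quantity is at least $c\sup_I|\dot y_h|$. ∎

### 5.2 Proofs of Lemmas 4.2 and 4.3

For Lemma 4.2, expand $G$ in $(y,t)$ to degree $n$ about the left end of $I$. Along the trajectory this gives a polynomial in $t$ of degree $\le np$. The remainder is $O(h^{n+1})$ and its time derivative is $O(h^n)$.

The choice $n=p$ and Markov's inequality give (6). For $n=2s$, the derivative of the polynomial has degree $\le2q-1$, which gives (7). For (8), expand the coefficients of the affine function with $n=s-1$. The resulting polynomial has degree $\le sp-1\le q-1$, so its values at the quadrature points control its maximum.

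For Lemma 4.3, rescale $V$ to length one and replace $\chi_j$ by $\lambda^j\chi_j$. This multiplies $\sigma_j$ by $\lambda^{j+1}\le1$. Subtract the solution with the same inputs $\chi_n,\sigma$ and zero initial values, which is bounded by $C\int(|\chi_n|+|\sigma|)$. What remains is a polynomial of degree $<n$ and its derivatives. These are bounded by its $L^1$ norm. ∎

### 5.3 Proof of Lemma 4.4

**The case $\omega=0$.** We solve (9) by elimination.

- The equation $w_{\mathcal C}=0$ makes all constrained chains vanish.
- In a free chain of positive length, $H_{v_i}=\pi_{i,k_i-1}=0$ and $\dot\pi_{i,j}=-\pi_{i,j-1}$ for $j\ge1$. So its costates vanish.
- For each free chain, of any length, the remaining equation is $H^0_{w_i}=0$. By (A.3b), these equations determine $w_{\mathcal F}$ smoothly from $(z,\pi_z,t)$.
- We solve the resulting differential equation for $(z,\pi_z)$ with value $\theta$ at $t_0$. Differentiating $w_{\mathcal F}$ gives the free chains.
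- In a constrained chain, $\pi_{i,k_i-1}=0$, and the adjoint equations give $\pi_{i,k_i-2},\dots,\pi_{i,0},\mu_i$ in turn. If $k_i=0$, then $H_{v_i}=0$ gives $\mu_i$.

This proves claim 1.

**The case $\omega>0$.** Let $k\ge2$. The same elimination solves the linearization of (9) at $\omega=0$ for arbitrary smooth right-hand sides, with zero initial value for $(z,\pi_z)$. The solution is smooth in $(t,\theta)$. We can therefore determine successively the coefficients of an expansion in powers of $\omega$. Truncation after $\omega^{p-1}$ leaves a defect $O(\omega^p)$. This is $O(h^{2p})$ because $\omega\ll h^2$.

Let $k=1$. Then $H_v=0$ makes all chain costates vanish. Insert $w_{\mathcal C}=\omega\mu$. The remaining algebraic equations are $H_{w_i}=0$ for all $i$. At $\omega=0$, their Jacobian in $(w_{\mathcal F},\mu)$ is block triangular, with diagonal blocks $H^0_{w_{\mathcal F}w_{\mathcal F}}$ and the identity. The implicit function theorem reduces (9) to a differential equation for $(z,\pi_z)$ that is smooth in $\omega$. For $k_i=1$, the equation for $\dot w_i$ then gives $v_i$. So (9) holds exactly. This proves claim 2.

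**Invertibility.** Let $(z',w',\pi')$ be the derivative of $(\tilde z,\tilde w_{\mathcal F},\pi_z)$ in a direction in the kernel of $Z_\theta(\theta^\star,0)$. The linearized equations give
$$\tfrac d{dt}(\pi'\cdot z')=-\nabla^2_{(z,w_{\mathcal F})}H^0\,[(z',w'),(z',w')].$$
Integrate over $[t_a,t_b]$. Since $z'$ vanishes at both ends, (A.3b) yields $c\|w'\|_{L^2}^2\le C\|z'\|_{L^2}^2$. Gronwall's inequality gives $\|z'\|_{L^2}\le C|\mathcal A_0|\,\|w'\|_{L^2}$. For short $\mathcal A_0$ it follows that $z'=0$ and $w'=0$.

Then $\dot\pi'=-g_z^{\mathsf T}\pi'$ and $g_{w_{\mathcal F}}^{\mathsf T}\pi'=0$ on $[t_a,t_b]$. By (A.3c), $\pi'=0$. So the direction is zero. ∎

### 5.4 Proof of the Fundamental Lemma 4.5

From (3) and $\dot x=F+\Phi_yr$,
$$L+\tfrac d{dt}S=g_0+\pi\cdot F+\dot\pi\cdot x+\nabla_yS\cdot r.$$
Note that $N=\frac12|\nabla_yS|^2$. Completing both squares gives
$$
L+\frac{|r|^2+|f_2|^2}{2\omega}+\frac{dS}{dt}
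=\big[H+\dot\pi\cdot x\big]-\frac\omega2|\mu|^2+\frac{|r+\omega\nabla_yS|^2+|w_{\mathcal C}-\omega\mu|^2}{2\omega}.\tag{12}
$$
Let $D_0$ be the value of the first two terms on the right at the reference.

**The bracket.** As a function of $(x,v)$, it is $H^0-\omega N$ plus a linear function. By (9), its gradient at the reference is $O(h^{2p})$. Put $Y=(\delta z,\delta w_{\mathcal F},\delta\zeta)$, which is bounded. The function $H^0$ has degree at most two in $v$, so each nonzero third derivative involves a component of $x$. The increment of the bracket is therefore
$$\tfrac12\nabla^2H^0[Y,Y]+O\big(|\delta x||Y|^2+\omega|\delta x|^2+h^{2p}\big).$$
This does not require $\delta v$ to be small. By (A.3b) and Young's inequality, the increment lies between $c|\delta w_{\mathcal F}|^2-Ce_0$ and $C(|\delta w_{\mathcal F}|^2+e_0)$.

**The squares.** We have $N_\pi=\Phi_y\nabla_yS$. Hence (9) gives
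$$\Phi_y(r+\omega\nabla_yS)=\dot x-F+\omega N_\pi=\sigma+O(\omega|\delta x|+h^{2p}),$$
and $w_{\mathcal C}-\omega\mu=\delta w_{\mathcal C}+O(h^{2p})$. Up to $Ce_0$, the last term of (12) is thus bounded above and below by positive multiples of $(|\sigma|^2+|\delta w_{\mathcal C}|^2)/\omega$. Adding the two parts proves the lemma. ∎

### 5.5 Proof of Lemma 4.6

Lemma 4.2 applies by Proposition 4.1. We have $\sqrt\omega\le a_i$ and $h^p\le h^s\le a_i\eta$. The last inequality uses $s=p$ when there are constrained chains.

Both $\delta w_i$ and $\sigma$ are affine in $(\dot y,u)$, so (8) gives the first bound in (10). For $j<k_i$, the quantity $\delta\xi_{i,j}$ is a smooth function of $(y,t)$, and
$$\delta\xi_{i,j+1}=\tfrac d{dt}\delta\xi_{i,j}-\sigma_{i,j}.$$
Induction with (6) gives the second bound. Finally, $\xi$ and $\zeta$ only contain entries with $j\le k-1$, which gives (11). ∎

### 5.6 Proof of Theorem 4.7

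#### Structure of the Proof

We cut the discrete minimizer at two mesh points where its excess is small. Between them we insert a reference trajectory, joined by thin layers. The parameter $\theta'$ is chosen so that the ends match exactly. Minimality then bounds the excess between the cuts by the cost of the layers.

We fix $d$ first, as specified in Step 5. Then we fix the constant $K$ of Step 2, and finally $c_0\le d$.

#### Step 1: The Cuts

For each chain with $k_i\ge1$, put $\ell_i=h+(a_i\bar\varepsilon)^{1/k_i}$. Then
$$h\le\ell_i\le\ell,\qquad a_i\bar\varepsilon\le\ell_i^{k_i}.\tag{13}$$
In this step, form $\bar e$ with the parameter $\theta$ and only the terms present in $E^-$. Then $\int_W\bar e\le C\varepsilon^2$. By Fubini's theorem there is a point $t\in W$, interior to a cell and within $\rho/2$ of the left end of $W$, with
$$\bar e(t)+\sum_{i:\,k_i\ge1}\frac1{\ell_i}\int_t^{t+\ell_i}\bar e\le C\bar\varepsilon^2.$$
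Let $t_a$ be the right end of that cell. We claim
$$|\delta\xi_{i,j}(t_a)|\le Ca_i\bar\varepsilon\,\ell_i^{-j}\qquad(j<k_i).\tag{14}$$

If $\ell_i\le2h$, this is (10) on that cell. Otherwise $\ell_i^{k_i}\le2^{k_i}a_i\bar\varepsilon$. Apply Lemma 4.3 on $[t,t+\ell_i]$, which contains $t_a$. By (10) and the Cauchy–Schwarz inequality, the mean of $|\delta w_i|+|\sigma|$ there is at most $Ca_i\bar\varepsilon$. Since $\delta v_i$ is bounded, (14) follows. Choose $t_b$ symmetrically.

The bound (14) persists if $\theta$ is replaced by any $\theta'$ with $|\theta'-\theta|\le\bar\varepsilon$. Indeed, by Lemma 4.4, free reference chains change by $O(\bar\varepsilon)$ and constrained ones by $O(\omega\bar\varepsilon)$. From now on $\delta$ refers to such a $\theta'$.

#### Step 2: The Layers

Let $K\ge2$. For a chain with $k_i\ge1$, choose mesh points $s_1,\dots,s_{k_i}$ with $s_n-t_a\in[nK\ell_i,(n+\frac12)K\ell_i]$. There is a unique spline
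$$\sum_{n=1}^{k_i}c_n(s_n-t)_+^{k_i}$$
whose derivatives of orders $j<k_i$ at $t_a$ equal $\delta\xi_{i,j}(t_a)$. After scaling by $K\ell_i$, this is a Vandermonde system with positive, bounded, separated nodes.

Let $\varphi_i$ be the sum of this spline and its counterpart at $t_b$. Put $\varphi_i=0$ if $k_i=0$. By (14), on $W'$,
$$|\varphi_i^{(j)}|\le CK^{k_i-1-j}a_i\bar\varepsilon\,\ell_i^{-j}\qquad(0\le j\le k_i),\tag{15}$$
with $C$ independent of $K$. By (13), $|\varphi_i^{(k_i)}|\le C/K$. Fix $K$ so large that a change of this size in $v^\star$ keeps $u^\star$ strictly inside its bounds on $\mathcal A_0$. Constants may now depend on $K$.

The lower derivatives of $\varphi_i$ are $O(\ell)$. All $\varphi_i$ vanish outside two layers at the ends of $W'$, which are unions of cells of length $O(\ell)$.

Define a trajectory $(\hat x,\hat v)$ on $W'$ by $\hat\xi_{i,j}=\tilde\xi_{i,j}+\varphi_i^{(j)}$ for $j\le k_i$, and
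$$\dot{\hat z}-g(\hat z,\hat w_{\mathcal F},\hat\zeta,t)=\dot{\tilde z}-g(\tilde z,\tilde w_{\mathcal F},\tilde\zeta,t),\qquad\hat z(t_0)=\tilde z(t_0).$$
It has $\sigma=0$ and equals the reference between the layers. In the layers, (15), $\ell_i\ge h$, $\tau\le1$ and Gronwall's inequality give
$$\sum_i\frac{|\delta\hat w_i|}{a_i}+|\delta\hat\zeta|+\sqrt\omega\,|\delta\hat\xi|\le C\bar\varepsilon,\qquad|\delta\hat z|\le C\ell\bar\varepsilon.\tag{16}$$

#### Step 3: Matching the Ends

The chains of $\hat x$ agree with those of the discrete minimizer at $t_a$ and $t_b$. Let $P(\theta')$ be the mismatch $\hat z-z_h$ at these two points. It is continuous in $\theta'$. By (16) and $E^-(W,\theta)\le\varepsilon^2$,
$$P(\theta')=Z(\theta',\omega)-Z(\theta,\omega)+O(\varepsilon+\ell\bar\varepsilon).$$

The pair $(t_a,t_b)$ lies in a compact set with $t_b-t_a\ge2d$. Hence $\Gamma=Z_\theta(\theta^\star,0)$ has a uniformly bounded inverse. For small $c_0$ and $h$, we have $\|\mathrm{Id}-\Gamma^{-1}Z_\theta\|\le\frac12$ on the ball $|\theta'-\theta|\le\bar\varepsilon$. Therefore
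$$\big|\theta'-\Gamma^{-1}P(\theta')-\theta\big|\le\big(\tfrac12+C\sqrt\rho+C\ell\big)\bar\varepsilon\le\bar\varepsilon.$$
Brouwer's fixed point theorem gives a $\theta'$ in the ball with $P(\theta')=0$. We fix this $\theta'$.

#### Step 4: Comparison

Transform $(\hat x,\hat v)$ back to $(\hat y,\hat u)$. For small $c_0$ and $h$, this pair lies inside the bounds and the tube with a fixed margin. All knots are mesh points, so its derivatives of each order are uniformly bounded on every cell.

On each cell, interpolate $\hat y$ with degree $p$, including both ends among the nodes, and interpolate $\hat u$ with degree $p-1$. This changes $(y,\dot y,u)$ by $O(h^p)$. Continued by $(y_h,u_h)$ outside $W'$, the interpolant is a feasible discrete pair.

By (16), the interpolant has $e+e_0\le C(\bar\varepsilon^2+\eta^2)$ in the layers and $e+e_0\le C\eta^2$ between them. By Lemma 4.5, its value of $Q_{W'}[D]$ is at most $C(\ell\bar\varepsilon^2+\eta^2)$.

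The interpolant and the minimizer have the same states at $t_a$ and $t_b$. By (7), their values of $Q_{W'}[dS/dt]$ differ by $O(h^{2s})=O(\eta^2)$. Minimality now gives, at $(y_h,u_h)$,
$$Q_{W'}[D]\le C(\ell\bar\varepsilon^2+\eta^2).\tag{17}$$

#### Step 5: Absorbing the Lower-Order Terms

All quantities now refer to $(y_h,u_h)$ and $\theta'$, with the full density $e$. Put $X=Q_{W'}[e]+\eta^2$, so that $\int_{W'}\bar e\le CX$. From (3), (10) and (11),
$$|\delta\dot z|\le C\big(|\delta z|+\sqrt{\bar e}\big).$$
Also $|\delta z(t_a)|\le C\ell\bar\varepsilon$ by (16) and Step 3. Gronwall's inequality gives
$$\sup_{W'}|\delta z|^2\le C\ell^2\bar\varepsilon^2+C_1dX.\tag{18}$$
Combine the lower bound of Lemma 4.5 with (11), (17) and (18):
$$X\le C(\ell\bar\varepsilon^2+\eta^2)+C_2(\tau+d^2)X.$$
The constants $C_1,C_2$ come from the data and Lemmas 4.5 and 4.6. They do not depend on $d$ or $K$. Choose $d$ with $C_2d^2\le\frac14$. Since $\tau\to0$, the last term can be absorbed. Together with (18), this proves the theorem. ∎

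### 5.7 Proofs of Theorem 3.1 and Corollary 3.2

By compactness it suffices to prove the estimates near each $t_0\in\mathcal A'$.

**Start.** Let $W_0$ be the largest admissible interval and $\theta_0=\theta^\star$. For this parameter, $\sigma=\Phi_yr+O(\omega)$ and $\delta w_{\mathcal C}=f_2+O(\omega)$. Proposition 4.1 therefore gives $E^-(W_0,\theta_0)\to0$. Put $C_3=1+\sqrt{8C_0}$ and
$$\varepsilon_n=2^{-n}\Big(C_3\eta+\sqrt{E^-(W_0,\theta_0)}\Big),\qquad\rho_n=\frac{\min\{c_0,d/4\}}{(n+1)^2}.$$
Then $\varepsilon_0\to0$.

**Iteration.** Apply Theorem 4.7 with $(\varepsilon_n,\rho_n)$ as long as $\varepsilon_n\ge C_3\eta$. Since $\eta\ge h^p$, this means $n\le C\log(1/h)$. At step $n$,
$$\frac\ell{\rho_n}\le C(n+1)^2\Big(h+\big((n+1)2^{-n}\varepsilon_0\big)^{1/k}\Big),$$
which tends to zero uniformly over these $n$. The intervals stay admissible because $\sum\rho_n\le d/2$. The parameters stay near $\theta^\star$ because $\sum\varepsilon_n/\sqrt{\rho_n}\le C\varepsilon_0$. For small $h$, induction gives
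$$E(W_{n+1},\theta_{n+1})\le\Big(\frac{C_0\ell}{\rho_n}+\frac18\Big)\varepsilon_n^2\le\varepsilon_{n+1}^2.$$
At least one step is taken. We end with an admissible $W$ and a parameter $\theta\to\theta^\star$ such that
$$E(W,\theta)\le C_3^2\eta^2.\tag{19}$$

**Conclusion.** We have $\eta\le\Delta$ and $a_ih^{-k_i}\eta\le2\Delta$ for every chain. By (10) and (19),
$$\|\delta x\|_{L^2(W)}+\|\delta v\|_{L^2(W)}\le C\Delta.$$
Since $\bar e\le C\eta^2/h$ on $W$, the maximum norms are at most $C\Delta/\sqrt h$.

Apply Lemma 4.4(3) with the points $t_0\pm d$. The inverse function theorem and (19) give
$$|\theta-\theta^\star|\le C\big(\|y_h-y^\star\|_{L^\infty(\mathcal A)}+\omega+\eta\big).$$
The reference differs from $(x^\star,v^\star)$ by $O(|\theta-\theta^\star|+\omega)$, and $u$ is a smooth function of $(x,v,t)$. This proves both estimates. The right-hand side of (5) tends to zero by Proposition 4.1, (4), $s>\kappa$ and $p>k$.

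For Corollary 3.2, exhaust the union of the arcs by compact sets and use that the controls are bounded. Proposition 4.1(2) covers the remaining times. ∎

**Remark 5.1 (Cost as a state).** The running cost may instead be written as an unbounded extra state with $\dot y_0=L$ and $y_0(0)=0$. Eliminating this state adds to (2) a constant and the term $Q[(L-\Pi L)^2]/(2\omega)$. Here $\Pi$ is the $Q$-orthogonal projection onto piecewise polynomials of degree $p-1$. The new term is nonnegative on each cell and is $O(\eta^2)$ for the interpolant of Step 4. It contributes $O(1)$ to the stationarity equation in Section 5.1. So Theorem 3.1 also holds for this formulation.

### 5.8 Proof of Theorem 3.3

The examples have no boundary conditions and contain a parameter $\Lambda\ge1$. Constants here do not depend on $\Lambda$, and $\|\cdot\|$ is the norm of $L^2(0,1)$.

#### Case 1: The Penalty Parameter Is Too Large

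Take the dynamics $\dot y_j=y_{j+1}$ for $j<k$ and $\dot y_k=u$, with bounds $|y_j|,|u|\le1$. Consider two problems:

- **Singular:** $L=y_1^2+\Lambda y_ku$ and $M=\frac\Lambda2\big(y_k(0)^2-y_k(1)^2\big)$.
- **Constrained:** $L=-\Lambda^2y_k^2$, $M=0$ and $f_2=y_1$.

In the first, $J=\|y_1\|^2$ on feasible pairs, and (3) holds with $\Psi=\Lambda y_k^2/2$. In the second, only the zero pair is feasible. In both, zero is the unique minimizer and (A.1)–(A.3) hold. The quadrature is exact.

Define $\ell$ by $\ell^{2k-2}=2\omega\Lambda^2$, and put
$$B=\|y_1\|^2+\|r\|^2-\ell^{2k-2}\|y_k\|^2.$$
For the constrained problem let $\mathcal J=2\omega J_h$, which equals $B$. For the singular problem let $\mathcal J=J_h$. Then, for $\omega\le\frac14$,
$$\mathcal J=\|y_1\|^2-\Lambda\int_0^1y_kr_k\,dt+\frac{\|r\|^2}{2\omega}\ge B.$$

**Lower bound.** Square Lemma 4.3 and sum over intervals of length $\lambda$ that cover $[0,1]$ with overlap at most two. This gives
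$$\lambda^{2k-2}\|y_k\|^2\le C_*\big(\|y_1\|^2+\|r\|^2+\lambda^{2k}\|u\|^2\big).$$
For small $\omega$ we may take $\lambda^{2k-2}=C_*\ell^{2k-2}$. Every discrete pair then satisfies
$$\mathcal J\ge B\ge-C\ell^{2k}\|u\|^2.\tag{20}$$

**Upper bound.** Let $\dot y_k$ be a square wave with values $\pm\frac12$, starting at $t=0$, whose half-period $\nu\in[2h,1]$ is a multiple of $h$. Let $y_k,\dots,y_1$ be its successive periodic antiderivatives with mean zero. They have degree $\le k\le p$, and $\|y_1\|^2\le C\nu^{2k}$. The cell means $\bar y_k$ of the triangular wave $y_k$ satisfy $\|y_k\|^2\ge\|\bar y_k\|^2\ge c\nu^2$.

Take $u=\dot y_k-\omega\Lambda\bar y_k$ in the singular problem and $u=\dot y_k$ in the constrained one. The bounds hold for small $\nu$ and $\omega$. In both problems
$$\mathcal J\le\|y_1\|^2-\tfrac14\ell^{2k-2}\|\bar y_k\|^2\le C\nu^{2k}-c\ell^{2k-2}\nu^2.$$
Since $k\ge2$, there is a small $c_1>0$ such that this is at most $-c\ell^{2k}$ for $\nu\in[c_1\ell/2,c_1\ell]$.

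We have $\ell^{2k-2}\ge2\gamma\Lambda^2h^{2k-2}$. Fix $\Lambda$ so large that $c_1\ell\ge4h$. Then a suitable $\nu$ exists, and $\min\mathcal J\le-c\ell^{2k}$. By (20), every minimizer has $\|u_h\|\ge c$.

#### Case 2: The Penalty Parameter Is Too Small

Take states $y_1,\dots,y_{\kappa+p}$, controls $u_0,\dots,u_p$, and
$$
\begin{aligned}
\dot y_j&=y_{j+1}\quad(j<\kappa),&\dot y_\kappa&=u_0,\\
\dot y_{\kappa+j}&=u_j-\Lambda t^ju_0\quad(1\le j<p),\qquad&\dot y_{\kappa+p}&=u_p-\Lambda t^{p-1}(t-y_\kappa u_0).
\end{aligned}
$$
Let $M=0$ and $L=y_1^2+\sum_{j=1}^py_{\kappa+j}^2$. The bounds are $|y_j|\le1$, $|u_0|\le1$, and $|u_j|\le3\Lambda$ for $j\ge1$. The unique minimizer has $u_p=\Lambda t^p$ and all other variables zero. Taking the right-hand sides that contain $u$ as $v$ shows (A.3), with one free chain of length $\kappa$ and $p$ free chains of length one.

**A ringing pair without residual.** Let $u_0=\pm1$ alternate from cell to cell, and let $y_\kappa,\dots,y_1$ be its periodic antiderivatives with mean zero. Then $t-y_\kappa u_0$ is constant on each cell. So feasible controls $u_1,\dots,u_p$ of degree $\le p-1$ keep all $y_{\kappa+j}$ at zero. This pair has $r=0$ and $J_h\le Ch^{2\kappa}$, which proves (A.2).

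Every minimizer therefore has $Q[|r|^2]\le C\omega h^{2\kappa}\le Ch^{2p}$, where $C$ now depends on $\gamma$. On at least half of the cells,
$$h^{-1}Q_I[|r|^2]\le Ch^{2p}.\tag{21}$$

**The minimizer rings on these cells.** Fix such a cell, with left end $t_1$. Write $[P]_n$ for the coefficient of $(t-t_1)^n$ in a polynomial $P$. If $\deg P\le q-1$, then
$$|[P]_n|\le Ch^{-n}\big(h^{-1}Q_I[P^2]\big)^{1/2}.\tag{22}$$

For $1\le j<p$, the residual $r_{\kappa+j}$ is $\Lambda t^ju_0$ plus a polynomial of degree $<p$. By (21) and (22), $[t^ju_0]_p=O(1/\Lambda)$. This also holds for $j=0$. Linear combinations give
$$[u_0]_{p-j}=[(t-t_1)^ju_0]_p=O(1/\Lambda)\qquad(1\le j<p).$$
So all nonconstant coefficients of $u_0$ are $O(1/\Lambda)$. The residual $r_\kappa=\dot y_\kappa-u_0$ has degree $<p$, so all its coefficients are $O(h)$.

It follows that $P=t^{p-1}(t-y_\kappa u_0)$ has bounded coefficients, and
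$$[P]_p=1-u_0(t_1)^2+O(1/\Lambda+h).$$
On the other hand, $r_{\kappa+p}/\Lambda$ equals $P$ plus a polynomial of degree $<p$. Dropping the terms of degree $>p$ changes it by $O(h^{p+1})$. Then (21) and (22) give $[P]_p=O(1/\Lambda+h)$.

Hence $u_0(t_1)^2=1+O(1/\Lambda+h)$. For large fixed $\Lambda$ and small $h$, we get $|u_0|\ge\frac12$ on at least half of the cells, whereas $u_0^\star=0$. ∎

## 6 Conclusions

QPM recovers controls and algebraic variables on nondegenerate arcs of any order and index, without regularization, index reduction or detection of junctions. The guarantee holds in the range (4). The choice $\omega=h^{p-1}$ works simultaneously for all singular orders up to $p/2$ and all indices up to $p/2+1$.

Several questions remain open. The theorem concerns minimizers in a fixed tube, and says nothing about other stationary points that a solver may return. Assumption (A.3) excludes arcs on which some bounds are active. Through controllability, it also excludes singular arcs of Mayer problems that have no separable cost state, such as the Goddard rocket. We do not claim that the number $q$ of quadrature points is minimal.
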